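# Sharp gain thresholds for the automated tuning of bifurcations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how strong a self-tuning feedback can be made before it stops driving a system to its bifurcation point. We find the exact limit for a class of multi-mode systems. We also find a larger threshold for a single oscillator of high frequency.

The basic model is

$$\ddot x+(\mu_0-\mu)\dot x+\omega^2x=0,\tag{1}$$

whose critical value $\mu_0$ is unknown. The parameter $\mu$ is adjusted according to

$$\dot\mu=f(r)-g(\mu),\tag{2}$$

where $r=\sqrt{x^2+(\dot x/\omega)^2}>0$. Moreau, Sontag and Arcak [1] proposed this model to explain how auditory hair cells might stay near a Hopf bifurcation. As in their stability analysis, we leave out forcing and cubic damping.

Their main result [1, Theorem 3] concerns the logarithmic law

$$\dot\mu=-a\ln r-b\mu,\qquad a,b>0.\tag{3}$$

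If $a\le b^2$, there is a globally asymptotically stable periodic orbit on which $\mu=\mu_0$. For other laws they prove local stability under the same inequality, with $a$ and $b$ the values of $-rf'(r)$ and $g'(\mu)$ on the orbit [1, Theorem 4].

We show that the problem is governed by two explicit constants, $\kappa_1\approx3.045$ and $\kappa_2\approx6.799$. Suppose that $f$ is strictly decreasing, $g$ is strictly increasing, $g(\mu_0)$ is a value of $f$, $-rf'\le a$ and $g'\ge b$.

- If $a\le\kappa_1b^2$, tuning is global at every frequency. This holds more generally for linear systems of any dimension that are lossless at $\mu_0$ and have observable, normalized damping. For that class $\kappa_1$ is optimal (Theorem 1).
- If $a<\kappa_2b^2$, tuning of (1) is global once $\omega$ exceeds an explicit bound (Theorem 2).
- If $a>\kappa_2b^2$, the law (3) fails to tune (1) globally for every sufficiently large $\omega$. The tuned orbit remains exponentially stable, but it coexists with infinitely many other periodic orbits (Theorem 3).

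The last statement cannot be seen by averaging over the unperturbed oscillation, since the averaged system is globally stable for all $a,b>0$.

We turn to related work. Moreau and Sontag [2] simulate a law of the form (2) with cubic damping, and Balakrishnan [3] studies self-tuning with noise. Efimov and Fradkov [4] design other adaptive controllers for tuning to a bifurcation. We know of no global result for (1)–(2) beyond that of [1].

Several of our tools are borrowed. The coordinates come from [1]. Comparison with the most destabilizing switching law is a standard method in the absolute stability theory of planar systems [5, 6]. For the law (3), $\kappa_1$ is simply the absolute stability bound of an associated planar linear system. Nonlinear laws are handled by the Conti–Filippov substitution from the theory of Liénard equations. The orbits of Theorem 3 follow repelling branches of a fast phase equation, like the canards of Guckenheimer and Ilyashenko [7].

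## 2 Self-tuning of a lossless system

Consider

$$\dot z=(J+(\mu-\mu_0)D)z,\qquad z\in\mathbb R^n\setminus\{0\},\tag{4}$$

with the law (2) and $r=|z|$. We call $(J,D)$ *admissible* if $J$ is skew-symmetric, $D$ is symmetric, $0\le D\le I$, and the pair $(D,J)$ is observable. The oscillator (1) is of this type, with $z=(x,\dot x/\omega)$ and $D=\operatorname{diag}(0,1)$.

Given $\mu_0$ and $a,b>0$, we say that the law (2) is *of class $(a,b)$* if the following hold:

- $f:\mathbb R_{>0}\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ are $C^1$, $f$ is strictly decreasing, and $g$ is strictly increasing.
- $g(\mu_0)=f(r^*)$ for some $r^*>0$.
- $-rf'(r)\le a$ for all $r$, and $g'(\mu)\ge b$ whenever $g(\mu)$ lies in the image of $f$.

The law (3) is of class $(a,b)$ for every $\mu_0$. The goal of tuning is the compact invariant set

$$\mathcal A=\{(z,\mu):|z|=r^*,\ \mu=\mu_0\},$$

which for (1) is a periodic orbit. Global stability always refers to the state space $z\ne0$.

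For $k>1/4$ put $\nu=\sqrt{4k-1}$ and

$$\gamma(k)=e^{-\pi/\nu},\qquad \Gamma(k)=\sqrt k\,e^{-(\pi-\arctan\nu)/\nu}.$$

Both functions are strictly increasing, with ranges $(0,1)$ and $(0,\infty)$. Define $\kappa_1<\kappa_2$ by

$$\Gamma(\kappa_1)=1,\qquad \gamma(\kappa_2)\Gamma(\kappa_2)=1.$$

**Theorem 1.** *Let $\mu_0\in\mathbb R$ and $a,b>0$.*

*(a) If $a\le\kappa_1b^2$, then $\mathcal A$ is globally asymptotically stable for every admissible system (4) and every law of class $(a,b)$. It is locally exponentially stable if also $f'(r^*)<0$.*

*(b) If $a>\kappa_1b^2$, there is an admissible system (4), of some dimension $n$, for which $\mathcal A$ is unstable under the law (3).*

The proof cuts each solution at the instants where $\mu=\mu_0$. The growth from one such instant to the next is bounded by comparison with an arc of a linear spiral. We first set up coordinates and prove two lemmas, which will also serve in Section 3.

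Put $q=\ln(r/r^*)$, $p=\mu-\mu_0$, $u=z/|z|$ and $s=u^TDu\in[0,1]$. Then

$$\dot q=sp,\qquad \dot p=-F(q)-G(p),\qquad \dot u=Ju+p(Du-su),\tag{5}$$

where $F(q)=f(r^*)-f(r^*e^q)$ and $G(p)=g(\mu_0+p)-g(\mu_0)$. Along a solution, *$s$ vanishes on no interval*. Otherwise $Du=0$ and $\dot u=Ju$ on that interval, contrary to observability.

Let $k=a/b^2$. Decreasing $b$ if necessary, we assume $k>1/4$. Replace $t,p,J,F,G(\cdot)$ by $\sqrt a\,t$, $p/\sqrt a$, $J/\sqrt a$, $F/a$, $G(\sqrt a\,\cdot)/a$. This replaces $\omega$ by $\omega/\sqrt a$, and allows us to assume in all proofs that

$$a=1,\qquad b=k^{-1/2}.$$

We abbreviate $\gamma=\gamma(k)$ and $\Gamma=\Gamma(k)$. Define

$$y=\operatorname{sgn}(q)\Big(2\int_0^qF\Big)^{1/2}.$$

Since $0\le F'\le1$, we have $F(q)^2=2\int_0^qFF'\le y^2$. Thus $dy/dq=F/y\in(0,1]$ for $q\neq0$, and $q\mapsto y$ is an increasing, 1-Lipschitz homeomorphism of $\mathbb R$. Moreover,

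$$p>0,\ \dot p\ge0\quad\Longrightarrow\quad bp\le G(p)\le-F(q)\le-y.\tag{6}$$

Indeed, in this case $F(q)\le-G(p)<0$. So $-G$ maps $[0,p]$ into the image of $F$, and $G'\ge b$ on $[0,p]$.

The comparison system is

$$\dot\xi=\sigma\eta,\qquad\dot\eta=-\xi-b\eta.\tag{7}$$

For $\sigma=1$ it has the trajectory

$$\xi=e^{\theta/\nu}\Big(\cos\theta-\frac{\sin\theta}{\nu}\Big),\qquad \eta=\frac{2}{b\nu}e^{\theta/\nu}\sin\theta,\qquad \theta=-\frac{b\nu t}2\in[0,\pi].$$

This arc runs from $(-1/\gamma,0)$ to $(1,0)$. Its highest point is at $\theta=\pi-\arctan\nu$, where $\xi=-1/\Gamma$. Its dilation by $c>0$ is the graph of a function $Z_c$ on $[-c/\gamma,c]$, and

$$(Z_c^2/2)'=-\xi-bZ_c\ \begin{cases}>0&\text{if }\xi<-c/\Gamma,\\ \le0&\text{if }\xi\ge-c/\Gamma.\end{cases}\tag{8}$$

For a solution of (5) outside $\mathcal A$, the zeros of $p$ are simple. A *swing* is an interval $[t_0,t_1]$ between consecutive zeros. It is *positive* or *negative* according to the sign of $p$. On a swing we write $y_i=y(t_i)$ and

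$$K(t)=-\int_t^{t_1}s\,p\,\dot p\;dt'.$$

**Lemma 1.** *Every swing has the following properties.*

1. *There is $t_*\in(t_0,t_1)$ such that $|p|$ is nondecreasing before $t_*$ and nonincreasing after it. On $[t_*,t_1]$ we have $K\le p^2/2$.*
2. *$|y_1|<\Gamma|y_0|$.*
3. *If $E\ge0$ and $K\le p^2/2+E$ on the whole swing, then $y_1^2\le\gamma^2y_0^2+2E$.*

*Proof.* The change $(q,p)\mapsto(-q,-p)$ preserves the form of the first two equations in (5) and the assumptions on $F,G$. So we may take the swing to be positive. Then $\dot p(t_0)>0>\dot p(t_1)$ and $y_0<0<y_1$.

Since $\ddot p=-F'(q)sp-G'(p)\dot p$, the function $\dot p\exp(\int G'(p)\,dt)$ is nonincreasing. This gives $t_*$. The bound on $K$ follows from $s\le1$.

By (6), $y(t_*)<0$. Also $G(p)\ge bp$ throughout the swing, because every value of $p$ occurs in $[t_0,t_*]$. Since $0\le\dot y\le\dot q$ almost everywhere,

$$\frac d{dt}\Big(K+\frac{y^2}2\Big)=-G(p)\dot q\le-bp\dot y\le0.\tag{9}$$

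Let $\tau\in[t_0,t_*]$, and suppose that $K\le p^2/2+E$ on $[\tau,t_1]$. Let $c>0$ satisfy $c^2<y_1^2-2E$. We claim that

$$y(\tau)\ge-c/\gamma\quad\Longrightarrow\quad p(\tau)>Z_c(y(\tau)).\tag{10}$$

Choose $t_c\in(\tau,t_1)$ with $y(t_c)=c$, and put $\Delta=K-E-Z_c(y)^2/2$ on $[\tau,t_c]$. By (9), $K(t_c)\ge(y_1^2-c^2)/2$, so $\Delta(t_c)>0$. By (8) and (9),

$$\dot\Delta\le-b\,(p-Z_c(y))\,\dot y.$$

Wherever $\Delta>0$ we have $p>Z_c(y)$, and hence $\dot\Delta\le0$. Going backward from $t_c$ gives $\Delta(\tau)\ge\Delta(t_c)>0$, which proves (10).

For part 2, take $\tau=t_*$, $E=0$ and $0<c<y_1$. If $y(t_*)\ge-c/\Gamma$, then (10) and (8) give $bp(t_*)>-y(t_*)$, contradicting (6). Letting $c\to y_1$ we obtain $y_1\le\Gamma|y(t_*)|$. Finally $|y(t_*)|<|y_0|$, because $s$ vanishes on no interval.

For part 3, we may assume $y_1^2>2E$. Take $\tau=t_0$. Since $p(t_0)=0$, (10) forces $c<\gamma|y_0|$. Now let $c^2\to y_1^2-2E$. □

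**Lemma 2.** *Suppose that, along every solution, $|y|$ is strictly smaller at the end of any two consecutive swings than at their beginning. Then $\mathcal A$ is globally asymptotically stable.*

*Proof.* Put $W=(y^2+p^2)^{1/2}$ and $M=(1+b^{-2})^{1/2}$. Consider an interval starting at $\tau$ on which $p\ge0$, so that $y$ is nondecreasing. While $y\le0$, we have $|y|\le|y(\tau)|$, and (6) gives $p\le\max\{p(\tau),|y(\tau)|/b\}$. Once $y\ge0$,

$$\frac d{dt}\frac{W^2}2=-(1-s)pF(q)-pG(p)\le0.$$

Hence $W\le MW(\tau)$ on the interval. The same holds when $p\le0$.

By Lemma 1 and the hypothesis, the value of $|y|$ at any zero of $p$ is at most $\max\{1,\Gamma\}$ times its value at the first zero. Therefore

$$W(t)\le M^2\max\{1,\Gamma\}\,W(0).$$

So solutions exist for all $t\ge0$ and are bounded, and $\mathcal A$ is stable.

Suppose that $p$ has finitely many zeros. Then $q$ is eventually monotone, so it is constant on the positive limit set. On that set $sp\equiv0$. This implies $p\equiv0$ and then $q=0$. The solution thus tends to $\mathcal A$.

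Suppose instead that $p$ has zeros $t_j\to\infty$. Then $|y(t_{2j})|$ decreases to a limit $\ell$. If $\ell=0$, the solution tends to $\mathcal A$ by stability. Assume $\ell>0$, and consider the solution starting from a limit point of the states at the times $t_{2j}$.

If $p$ has finitely many zeros along this new solution, it tends to $\mathcal A$. By stability and continuous dependence, so does the original solution, contradicting $\ell>0$. Otherwise the new solution completes two swings, after which $|y|<\ell$. Since zeros are simple, continuous dependence gives $|y(t_{2j+2})|<\ell$ for some $j$. This is again a contradiction. □

*Proof of Theorem 1.* (a) Since $\Gamma\le1$, global asymptotic stability follows from Lemmas 1 and 2.

Suppose that $a_0=F'(0)>0$, put $b_0=G'(0)$, and consider

$$\dot q=sp,\qquad\dot p=-a_0q-b_0p,\qquad\dot u=Ju.\tag{11}$$

Here $a_0\le1$, $b_0\ge b$, and $s$ vanishes on no interval. The proofs of both lemmas therefore apply unchanged, and $\mathcal A$ is globally asymptotically stable for (11). Attraction is uniform on compact sets. So there is $T$ such that the transition matrix of $(q,p)$ over $[0,T]$ has norm at most $1/4$ for every $u(0)$.

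For (5), this matrix is the derivative of $(q(T),p(T))$ with respect to $(q(0),p(0))$ at a point of $\mathcal A$. The flow is $C^1$ and $\mathcal A$ is compact, so near $\mathcal A$ the time-$T$ map at least halves $|(q,p)|$. This proves local exponential stability.

(b) We first describe a switched trajectory of (7). Let $\alpha,\beta>0$ with $\gamma<\beta/\alpha<\Gamma$. Start at $(-\alpha,0)$ with $\sigma=0$. By (8), $0<Z_\beta(-\alpha)<\alpha/b$, so the trajectory reaches the graph of $Z_\beta$ in finite time. Switch there to $\sigma=1$ and continue to $(\beta,0)$. We call this the *positive model swing* with data $(\alpha,\beta)$.

Now $\Gamma>1$. Take the data $(1,R)$ with $1<R<\Gamma$, let $T$ be the duration of the model swing, and extend $\sigma$ with period $T$. The monodromy matrix of (7) then has the eigenvalue $-R$.

As state space take the real trigonometric polynomials in $\theta$ of period $T$ and degree at most $d$, with the inner product of $L^2(0,T)$. Let $J=-d/d\theta$. Let $D$ be multiplication by $\sigma(\theta)$, followed by orthogonal projection onto this space. Then $0<D\le I$, so $(J,D)$ is admissible.

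Let $u_0$ be the Dirichlet kernel of degree $d$, scaled to unit norm. Along the solution $u=e^{Jt}u_0$ in $\mathcal A$,

$$s(t)=\int_0^T\sigma(\theta)\,u_0(\theta-t)^2\,d\theta.$$

Since $u_0^2$ is a Fejér kernel, $s\to\sigma$ in $L^1(0,T)$ as $d\to\infty$. For large $d$, the monodromy matrix of $(q,p)$ in (11) therefore has an eigenvalue of modulus greater than one.

The time-$T$ map of (5) is the identity on $\mathcal A$. Its derivative at $(0,0,u_0)$ is block triangular, with this monodromy matrix as a diagonal block. The strong unstable manifold theorem gives another point whose backward iterates converge to $(0,0,u_0)$. That point is not fixed, so it lies outside $\mathcal A$. Hence $\mathcal A$ is unstable. □

### Discussion of Theorem 1

1. Part (a) contains [1, Theorem 3] and also covers saturating laws. For example, let $0<\mu_0<1/b$ and
$$\dot\mu=\frac1{1+r^\lambda}-b\mu.$$
This law is of class $(\lambda/4,b)$. In [1] it is shown to tune (1) locally for $0<\lambda\le4b^2$. By Theorem 1 it does so globally for $0<\lambda\le12b^2$. The term $b\mu$ may be saturated outside $[0,1/b]$, provided it stays $C^1$ and strictly increasing. The right-hand side is then bounded.

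2. The restriction on the gains disappears if the law may also use $s=z^TDz/|z|^2$. Take $\dot\mu=s\,(f(r)-g(\mu))$, and keep only the first two conditions in the definition of class $(a,b)$. The proper function $\int_0^qF+p^2/2$ then has derivative $-spG(p)\le0$. Since $s$ vanishes on no interval, LaSalle's principle shows that $\mathcal A$ is globally asymptotically stable for every admissible system.

## 3 A second-order system at high frequency

We return to (1). With $x=r\cos\phi$ and $\dot x=-r\omega\sin\phi$, the system (5) reads

$$\dot q=p\sin^2\phi,\qquad \dot p=-F(q)-G(p),\qquad \dot\phi=\omega+p\sin\phi\cos\phi.\tag{12}$$

For $p\gg\omega$ the phase equation pushes $s=\sin^2\phi$ from near $0$ to near $1$. This is the order of switching that produces the gain $\Gamma$. For $p\ll-\omega$ it pushes $s$ the other way. The next theorem exploits this asymmetry.

**Theorem 2.** *Let $\mu_0\in\mathbb R$ and $a,b>0$, and suppose that $k=a/b^2$ satisfies $\kappa_1<k<\kappa_2$. Assume that*

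$$\omega>\sqrt a\,\left(\frac{900}{\Gamma(k)^{-2}-\gamma(k)^2}\right)^2.\tag{13}$$

*Then, for every law of class $(a,b)$, the periodic orbit $\mathcal A$ of (1)–(2) is globally asymptotically stable. It is locally exponentially stable if also $f'(r^*)<0$.*

We show that a negative swing has gain at most $\gamma$, up to an error that is small uniformly in the amplitude. This rests on the following inequality, proved in the Appendix.

**Lemma 3.** *Let $P\ge0$ be a $C^2$ function on a compact interval. Suppose that $P$ is first nondecreasing and then nonincreasing, with equal values at the endpoints. Suppose that $\max P$, $\max|\dot P|$ and $\int|\ddot P|\,dt$ are at most $L$. If $\Omega\ge1$ and $\dot\psi=\Omega-P\sin\psi$, then*

$$\int P\dot P\cos\psi\;dt\le\frac{50L^2}{\sqrt\Omega}.$$

*Proof of Theorem 2.* We have $1<\Gamma<1/\gamma(\kappa_2)<2$ and $\gamma\Gamma<1$. In particular, (13) gives $\omega>1$ in normalized units.

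Consider a negative swing and put $P=-p$, $\psi=2\phi$ and $\Omega=2\omega$. Then $\dot\psi=\Omega-P\sin\psi$ and $s=(1-\cos\psi)/2$. By (6) with signs reversed,

$$P\le\sqrt k\,|y_0|\le3|y_0|,\qquad |G(p)|\le|y_0|.$$

By Lemma 1, $G(p)$ has total variation at most $2|y_0|$ over the swing. The function $F(q)$ is monotone in time, with variation at most $|y_0|+|y_1|\le3|y_0|$. So $\dot P=F(q)+G(p)$ has variation at most $5|y_0|$, and it vanishes at $t_*$. We may therefore take $L=5|y_0|$.

Given $t<t_*$, choose $t'\ge t_*$ with $P(t')=P(t)$. By Lemmas 1 and 3,

$$K(t)=K(t')+\frac12\int_t^{t'}P\dot P\cos\psi\le\frac{p(t)^2}2+\frac{450\,y_0^2}{\sqrt\omega}.$$

The same bound holds for $t\ge t_*$. Part 3 of Lemma 1 now yields

$$y_1^2\le\Big(\gamma^2+\frac{900}{\sqrt\omega}\Big)y_0^2.$$

Positive and negative swings alternate. Over two consecutive swings, $y^2$ is thus multiplied by at most $\Gamma^2(\gamma^2+900/\sqrt\omega)$. This is less than one by (13), so Lemma 2 gives global asymptotic stability.

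For exponential stability we use a classical Sturm argument, which needs only $0<a_0\le1\le\omega$ and $b_0>0$. Up to a shift of time, (11) is equivalent to

$$\ddot p+b_0\dot p+a_0\sin^2(\omega t)\,p=0.$$

The coefficients have period $T=\pi/\omega$. The product of the Floquet multipliers is $e^{-b_0T}$, so nonreal multipliers lie inside the unit circle.

Let $\lambda$ be a real multiplier, with a nonzero real solution satisfying $p(t+T)=\lambda p(t)$. The function $e^{b_0t/2}p$ solves an undamped equation with coefficient $a_0\sin^2(\omega t)-b_0^2/4<\omega^2$. By Sturm comparison, its zeros are more than $T$ apart. Hence $p$ has no zero, and $\lambda>0$.

The periodic function $\zeta=\dot p/p$ satisfies $\dot\zeta+\zeta^2+b_0\zeta+a_0\sin^2(\omega t)=0$. Integrating over a period gives $b_0\ln\lambda<0$. So both multipliers lie inside the unit circle, and local exponential stability follows as in Theorem 1. □

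The constant $\kappa_2$ cannot be increased.

**Theorem 3.** *Let $a,b>0$ with $a>\kappa_2b^2$. There is $\omega_1=\omega_1(a,b)$ such that the following holds for all $\omega\ge\omega_1$ and all $\mu_0$. The periodic orbit $\mathcal A$ of (1), (3) is locally exponentially stable, but the system has infinitely many other periodic orbits, on each of which $\mu-\mu_0$ changes sign.*

The proof builds single swings outward from their switching points, since the phase equation is contracting in both directions of time from there. The swings are then joined by Brouwer's fixed point theorem.

Put $N=\sqrt\omega$ and $(q,p)=\omega^{3/2}(\xi,\eta)$. Under the law (3), the system (12) becomes

$$\dot\xi=\eta\sin^2\phi,\qquad\dot\eta=-\xi-b\eta,\qquad\dot\phi=\omega\Big(1+\frac{N\eta}2\sin2\phi\Big).\tag{14}$$

Positive model swings were defined in the proof of Theorem 1. For $0<\beta<\gamma\alpha$, the *negative model swing* with data $(\alpha,\beta)$ starts at $(\alpha,0)$ and follows (7) with $\sigma=1$ until $\xi=-\beta$. At that time $\eta<0$, because the full arc would end at $(-\gamma\alpha,0)$. It then continues with $\sigma=0$ and reaches $(-\beta,0)$ in finite time.

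The next lemma is also proved in the Appendix.

**Lemma 4.** *Let $(\alpha,\beta)$ range over a compact set of data of positive model swings, or of negative ones. Start (14) at the switching point of the model swing, with $\phi=\pi/4$. For large $\omega$, the solution reaches $\eta=0$ transversally in both directions of time, and at the first such points $\xi$ has the same signs as in the model.*

*Write the values of $(|\xi|,\phi)$ at the backward and forward points as $(\alpha',\pi/4-\Phi^-)$ and $(\beta',\pi/4+\Phi^+)$, with $\phi$ lifted to $\mathbb R$. They depend continuously on $(\alpha,\beta)$, and uniformly as $\omega\to\infty$,*

$$\alpha'\to\alpha,\qquad\beta'\to\beta,\qquad\frac{\Phi^-}N\to\frac\pi{2\alpha},\qquad\frac{\Phi^+}N\to\frac\pi{2\beta}.$$

*Proof of Theorem 3.* The Sturm argument above gives local exponential stability for $\omega\ge1$.

Since $\gamma\Gamma>1$, we can fix $R$ with $1/\gamma<R<\Gamma$. Then $(1,R)$ are the data of a positive model swing, and $(R,1)$ are the data of a negative one.

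Let $\ell\ge1$. For $j\in\mathbb Z/2\ell\mathbb Z$, consider the swing given by Lemma 4 with data $(\alpha_j,\beta_j)$, positive for odd $j$ and negative for even $j$. As unknowns we use

$$X_j=1/\beta_j,\qquad Y_j=1/\alpha_{j+1}.$$

Put $c_j=1/R$ for odd $j$ and $c_j=1$ for even $j$. Fix $\delta>0$, independent of $\ell$, so small that all points of the cube

$$Q=\{|X_j-c_j|\le2\delta,\ |Y_j-c_j|\le2\delta\ \text{ for all }j\}$$

give valid data. For $N\ge4/\delta$, choose integers $n_j$ with

$$\frac{n_0}N-c_0\in\Big[\frac{3\delta}4,\delta\Big],\qquad c_j-\frac{n_j}N\in\Big[\frac{3\delta}4,\delta\Big]\quad(j\ne0).$$

The system (14) is $\pi$-periodic in $\phi$. The swings therefore join into a closed trajectory in $(\xi,\eta,\phi\bmod\pi)$ provided that, for all $j$,

$$\frac1{\beta_j'}-\frac1{\alpha_{j+1}'}=0,\qquad\frac{\Phi_j^++\Phi_{j+1}^-}{\pi N}=\frac{n_j}N.\tag{15}$$

By Lemma 4, the left-hand sides equal $X_j-Y_j+o(1)$ and $(X_j+Y_j)/2+o(1)$. So (15) is equivalent to

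$$X_j=\frac{n_j}N+\epsilon_j(X,Y),\qquad Y_j=\frac{n_j}N+\tilde\epsilon_j(X,Y),\tag{16}$$

with continuous errors. Each error involves only two swings. The errors therefore tend to zero as $\omega\to\infty$, uniformly on $Q$ and in $j$ and $\ell$.

Choose $\omega_1\ge\max\{1,16/\delta^2\}$, independent of $\ell$, such that $|\epsilon_j|$, $|\tilde\epsilon_j|$ and $|1/\beta_j'-X_j|$ are at most $\delta/4$ for $\omega\ge\omega_1$. The right-hand side of (16) then maps $Q$ into itself, and Brouwer's theorem gives a solution. Traversed at most twice, the resulting trajectory is a periodic orbit of (1), (3), on which $p$ changes sign.

On this orbit $1/\beta_0'\ge1+\delta/4$, whereas $1/\beta_j'\le1-\delta/4$ for the other even $j$. So exactly one negative swing in every $\ell$ ends with $|\xi|<1$. Different values of $\ell$ thus give different orbits. □

### Discussion of Theorems 2 and 3

1. Theorems 1–3 decide whether (3) tunes (1) globally at high frequency for every ratio $a/b^2$ except $\kappa_2$ itself. They also show that the best constant valid for (1) at *all* frequencies lies in $[\kappa_1,\kappa_2]$. We do not determine that constant. The number 900 in (13) has not been optimized.

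2. Replacing $\sin^2\phi$ by its mean in (12) gives $\dot q=p/2$, $\dot p=-F(q)-G(p)$. This is the damped mechanical system of [1, Theorem 1], which is globally stable with no condition on the gains. There is no conflict with Theorem 3. On the orbits constructed there, $|\mu-\mu_0|$ reaches the order $\omega^{3/2}$, so the phase does not rotate uniformly. These orbits obstruct global stability, but they lie far outside the range in which (1) could describe a hair cell.

## A Estimates for the phase equation

*Proof of Lemma 3.* Put $v=\dot P$, $w=P\cos\psi$ and $h=\dot\psi=\Omega-P\sin\psi$. We must bound $\int wv\,dt$ from above. We have $\int|v|\,dt\le2L$ and

$$\dot h=-v\sin\psi-wh.\tag{17}$$

Consider a subinterval on which $P\le\Omega-\delta$, where $\delta>0$. There $h\ge\delta$, and

$$|\ln(h/\Omega)|\le\frac{|h-\Omega|}{\min\{h,\Omega\}}\le\frac L\delta.$$

By (17), $wv=-v\,\frac d{dt}\ln(h/\Omega)-v^2\sin\psi/h$. Integration by parts over the subinterval gives

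$$\Big|\int wv\,dt\Big|\le\frac{2L^2}\delta+\frac{L^2}\delta+\frac{2L^2}\delta=\frac{5L^2}\delta.\tag{18}$$

If $L\le\Omega/2$, the choice $\delta=\Omega/2$ proves the lemma. Assume now that $L>\Omega/2$. Put $\delta=3\sqrt L$ and split the integral into three parts.

*The part $P\le\Omega-\delta$.* This consists of at most two intervals. By (18) it contributes at most $4L^{3/2}$.

*The part $|P-\Omega|<\delta$.* Here $|w|\le L$ and $\int|v|\,dt\le4\delta$. The contribution is at most $12L^{3/2}$.

*The part $P\ge\Omega+\delta$.* If nonempty, this is an interval $I$, and $P$ takes its minimum over $I$ at both endpoints. At points of $I$ where $|h|\le\sqrt L$,

$$|w|\ge P-|P\sin\psi|\ge P-\Omega-\sqrt L\ge2\sqrt L.$$

Where $|h|=\sqrt L$ we thus have $|wh|\ge2L>|v|$. By (17), the derivative of $|h|$ there has the strict sign of $-w$.

Consequently, a component of $\{|h|\le\sqrt L\}$ on which $w>0$ extends to the right end of $I$. A component on which $w<0$ extends to the left end. So $I$ splits into three consecutive intervals, some possibly empty:

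- $I_-$, where $|h|\le\sqrt L$ and $w<0$;
- $I_0$, where $|h|>\sqrt L$;
- $I_+$, where $|h|\le\sqrt L$ and $w>0$.

On $I_0$ the sign of $h$ is constant. Since $h<0$ when $\sin\psi=1$ and $h>0$ when $\sin\psi=-1$, the angle $\psi$ cannot make a full turn there. Hence $I_0$ has length at most $2\pi/\sqrt L$.

Put $\rho=\sqrt{P^2-\Omega^2}$ and choose $\tau\in I$ separating $I_-$ from $I_+$. Let $\tilde w=-\rho$ before $\tau$ and $\tilde w=\rho$ after $\tau$. Then

$$\int_I\tilde wv\,dt=-2\int_{\min_IP}^{P(\tau)}\sqrt{\theta^2-\Omega^2}\,d\theta\le0.$$

On $I_\pm$ the functions $w$ and $\tilde w$ have the same sign, and

$$|w^2-\rho^2|=|h|\,|\Omega+P\sin\psi|\le2P\sqrt L.$$

Thus $|w-\tilde w|\le2P\sqrt L/\rho$, and

$$\int_{I_-\cup I_+}|w-\tilde w|\,|v|\,dt\le2\sqrt L\int_I|\dot\rho|\,dt\le4L^{3/2}.$$

On $I_0$ the same integrand is at most $2L^2$, so its integral is at most $4\pi L^{3/2}$.

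Adding the three parts gives $\int wv\,dt\le33L^{3/2}$. Since $L>\Omega/2$, this is less than $50L^2/\sqrt\Omega$. □

*Proof of Lemma 4.* All estimates are uniform over the compact set of data. Fix a small $\varepsilon>0$.

Suppose that $|\eta|\ge\varepsilon$ and that $\phi$ is at distance at least $\varepsilon$ from $\frac\pi2\mathbb Z$. For large $\omega$, $\dot\phi$ then has the sign of $\eta\sin2\phi$, and

$$|\dot\phi|\ge\omega(N\varepsilon^2/2-1)\to\infty.$$

Starting from $\pi/4$, the phase therefore comes within $\varepsilon$ of a limiting value in time $o(1)$. It stays there as long as $|\eta|\ge\varepsilon$. For $\eta>0$ this value is $0$ in backward time and $\pi/2$ in forward time. For $\eta<0$ the two are exchanged. In each case $|\sin^2\phi-\sigma|\le\varepsilon^2$, where $\sigma$ is the value used by the model swing.

By Gronwall's inequality, $(\xi,\eta)$ stays within $O(\varepsilon^2)+o(1)$ of the model until $|\eta|$ falls to $2\varepsilon$ on the model. This error is less than $\varepsilon$, so the condition $|\eta|\ge\varepsilon$ does persist until then.

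At that time the solution is within $O(\varepsilon)$ of an endpoint of the model swing. Near the endpoint, $|\dot\eta|=|\xi+b\eta|$ is bounded away from zero and $|\dot\xi|\le|\eta|$, whatever the value of $\phi$. So $\eta$ goes monotonically to zero in a further time $O(\varepsilon)$, and crosses transversally. As $\varepsilon$ is arbitrary, $\alpha'\to\alpha$ and $\beta'\to\beta$. Transversality gives the continuity of all four quantities.

It remains to estimate the phases. We treat $\Phi^+$; the argument for $\Phi^-$ is the same, with $\alpha$ in place of $\beta$. Put $m=N\eta/2$, so that $\dot\phi=\omega(1+m\sin2\phi)$.

By the preceding paragraphs, $|m|>1$ until a final interval on which $|m|$ decreases from $1$ to $0$. On that interval $|\dot m|=N(\beta+o(1))/2$. Since $\omega=N^2$,

$$\omega\,dt=\Big(\frac2\beta+o(1)\Big)N\,|dm|.\tag{19}$$

While $|m|>1$, the derivative $\dot\phi$ has fixed, opposite signs at $\phi\equiv\pi/4$ and $\phi\equiv3\pi/4\pmod\pi$. The phase therefore changes by at most $\pi$. While $1-\varepsilon\le|m|\le1$, we have $|\dot\phi|\le2\omega$, so by (19) it changes by $O(\varepsilon N)$.

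For $|m|\le1-\varepsilon$, introduce the angle variable

$$\chi(\phi,m)=\sqrt{1-m^2}\int_0^\phi\frac{d\theta}{1+m\sin2\theta}.$$

The function $\chi-\phi$ is smooth and $\pi$-periodic in $\phi$. Hence $\chi-\phi$ and $\partial_m\chi$ are bounded by constants depending only on $\varepsilon$. Moreover,

$$\dot\chi=\omega\sqrt{1-m^2}+\dot m\,\partial_m\chi.$$

Since $m$ is monotone, the change of $\phi$ on this last part is $\int\omega\sqrt{1-m^2}\,dt+O_\varepsilon(1)$. Together with (19), these estimates give

$$\frac{\Phi^+}N=\frac2\beta\int_0^{1-\varepsilon}\sqrt{1-m^2}\,dm+O(\varepsilon)+o(1).$$

Letting $\omega\to\infty$ and then $\varepsilon\to0$ yields the limit $\pi/(2\beta)$. □

## References

[1] L. Moreau, E. Sontag and M. Arcak. Automated tuning of bifurcations via feedback. arXiv:math/0208167, 2002.

[2] L. Moreau and E. Sontag. A simple mechanism for balancing at the border of instability with applications to persistent neural activity. arXiv:math/0309295, 2003.

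[3] J. Balakrishnan. Self-tuning to the Hopf bifurcation in fluctuating systems. *J. Phys. A*, 38:1627, 2005.

[4] D. V. Efimov and A. L. Fradkov. Adaptive tuning to bifurcation for time-varying nonlinear systems. *Automatica*, 42(3):417–425, 2006.

[5] V. V. Aleksandrov and O. I. Morozova. Necessary and sufficient conditions for absolute stability and second-order systems. *Avtomat. i Telemekh.*, no. 8:161–164, 1985.

[6] D. Holcman and M. Margaliot. Stability analysis of second-order switched homogeneous systems. *SIAM J. Control Optim.*, 41(5):1609–1625, 2003.

[7] J. Guckenheimer and Yu. S. Ilyashenko. The duck and the devil: canards on the staircase. *Mosc. Math. J.*, 1(1):27–47, 2001.
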